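# When does gradient estimation accelerate plane-search attacks? A threshold at $D/\log^3\kappa$ for local convergence on curved boundaries

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gesny, Giboulot and Furon showed that, on a flat decision boundary, gradient estimation helps `CGBA` by amortizing the binary search of `SurFree`. This paper determines when it can bring more. We study plane attacks. Each iteration spends at most $Q$ queries on a gradient estimate, then moves within the plane it defines, by any rule based on the past and on the section of the boundary by this plane. Searches are exact, probes are infinitesimal, and momentum is excluded. We measure the asymptotic query cost of convergence near the closest adversarial example, in the worst case over smooth boundaries of large condition number $\kappa$, in dimension $D\ge\kappa^2$ and for $Q\le D$. Up to constant factors, the best gain beyond amortization is $\exp\Theta(\min\{\log\kappa,\sqrt{Q\log^3\kappa/D}\})$. It thus tends to infinity exactly when $Q\gg D/\log^3\kappa$. For periodic step sizes fixed in advance, the threshold becomes $D/\log^2\kappa$. For attacks that never increase the distortion, the gain is bounded whatever the allocation schedule.**

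***Index Terms*—Adversarial examples, decision-based attacks, lower bounds**

## I. Introduction

A decision-based attack looks for the misclassified input closest to an image while observing only labels. `SurFree` [2] and `CGBA` [3] both search a sequence of planes through the original image and the current adversarial example. The first draws the plane at random. The second spends $Q$ queries to align it with the normal to the boundary.

Gesny, Giboulot and Furon [1] compare the two when the boundary is a hyperplane of $\mathbb R^D$ and each search costs $k$ queries. According to their rates, dividing the angle to the optimum by $e$ takes about $2kD$ queries for `SurFree` and $\pi(1+k/Q)D$ for `CGBA`. Estimation therefore pays from $Q\approx\pi k/(2k-\pi)$ onward, but all it saves is the search overhead. They also observe that the allocation schedule hardly matters on a hyperplane, while it has some effect on a non-linear classifier.

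How far can this scheme be improved on a curved boundary, if the attacker freely chooses both the schedule and the next point in the plane? Can a better gradient then save more than the factor $k$?

This paper answers with lower and upper bounds on the local, asymptotic cost, in the worst case over smooth boundaries of condition number $\kappa$. Table I gives the optimal gain over the reference cost $(1+k/Q)D\kappa$. The lower bounds rest on a weighted sum of logarithms that no step size can decrease quickly. The upper bounds use rare long steps, each surrounded by progressively more cautious ones. Complete proofs follow the references.

TABLE I: Optimal gain up to constant factors, for large $\kappa$, $D\ge\kappa^2$ and $Q\le D$.

| Plane attacks | Gain | Tends to infinity iff |
|---|---|---|
| Monotone (`SurFree`, `CGBA`) | $O(1)$ | never |
| Preset periodic steps | $\kappa^{\Theta(\sqrt{Q/D})}$ | $Q\gg D/\log^2\kappa$ |
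| All | $\kappa^{\Theta(\min\{1,\sqrt{Q\log\kappa/D}\})}$ | $Q\gg D/\log^3\kappa$ |

## II. Related Work

### A. Watermarking and Adversarial Machine Learning Literature

The choice between estimating a gradient and doing without it first appeared in oracle attacks on watermark detectors [4], [5]. For classifiers, HopSkipJump [6] and GeoDA [7] recommend growing estimation budgets. Sign-OPT [8] keeps its probes at the current distortion, which we borrow. These works and [1] each analyze given step rules, and do not bound what another rule could achieve.

ARS-OPT [9] obtains an accelerated rate by adding the momentum sequence of Nesterov and Spokoiny [10]. It leaves the scheme of [1], and our lower bounds do not apply to it.

### B. Optimization Literature

Exact searches along random lines gain a constant factor in $O(D\kappa)$ iterations on smooth strongly convex functions [11]. Jägersküpper [12] proves a matching lower bound for the elitist (1+1) evolution strategy on a quadratic with two eigenvalues. This is the closest antecedent of Proposition 3. Morinaga et al. [13] treat general quadratics, and we follow them in measuring almost sure rates through the martingale law of large numbers. For zeroth-order SGD with a constant step, [14] shows that larger minibatches do not reduce the worst-case number of evaluations.

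With exact gradients, Chebyshev steps accelerate descent on quadratics [15], and suitable orderings make them stable under additive perturbations [16], [17]. Inserting a long step between two copies of a schedule comes from the silver steps and their relatives [18], [19]. Long steps with stochastic gradients are studied in [20], [21]. To our knowledge, none of these works locates the budget at which acceleration begins.

Three other tools are borrowed: logarithmic potentials for polynomial iterations [22], Volterra expansions for multiplicative noise [23], and frequency envelopes [24].

## III. Problem Statement and Main Bricks

### A. Problem statement

We place the original image at the origin and ignore the pixel range. For a unit vector $\mathbf u$, let $d(\mathbf u)$ be the distance to the boundary along $\mathbf u$. The closest adversarial example is $\mathbf x^*=d^\star\mathbf u^*$. We assume that near $\mathbf x^*$ the adversarial region is $\{\|\mathbf x\|>d(\mathbf x/\|\mathbf x\|)\}$, with $F:=\log d$ of class $C^2$.

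Let $\mathbf g$ be the gradient of $F$ on the sphere. The normal at $d(\mathbf u)\mathbf u$ is $\mathbf n\propto\mathbf u-\mathbf g$, so the ideal search direction of [1] is $\mathbf v^*=-\mathbf g/\|\mathbf g\|$.

Let $H$ be the Hessian of $F$ at $\mathbf u^*$. Its eigenvalues are $1+d^\star c_j$, where the $c_j$ are the signed principal curvatures. A hyperplane has $H=I$. The class $\mathcal B$ consists of the boundaries whose eigenvalues lie in a known interval $[\lambda_-,\lambda_+]\subset(0,\infty)$, and $\kappa:=\lambda_+/\lambda_-$.

Throughout, **$\kappa$ exceeds an absolute constant, $D\ge\kappa^2$ and $1\le Q\le D$.** The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

### B. Plane attacks

Iteration $i$ starts from the boundary point in direction $\mathbf u=\mathbf u(i)$ and has three stages.

1. *Estimation.* The attacker chooses $Q(i)\in\{1,\dots,Q\}$ from the past and draws $Q(i)$ standard Gaussian probes $\mathbf z_q$. They lie either in $\mathbb R^D$ as in [1], or in $\mathbf u^\perp$ (*tangential* probes). The labels are $\phi_q=\operatorname{sign}(\mathbf n^\top\mathbf z_q)$. Let $\mathbf w$ be the projection of $Q(i)^{-1/2}\sum_q\phi_q\mathbf z_q$ onto $\mathbf u^\perp$.
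2. *Search.* For $k\ge1$ queries, the attacker obtains the whole *section*, that is, $\|\mathbf w\|$ and the function $t\mapsto d((\mathbf u+t\mathbf w)/\|\mathbf u+t\mathbf w\|)$.
3. *Move.* The attacker picks $t$ as a function of the section, of all earlier iterations and of private randomness. Then $\mathbf u(i+1)=(\mathbf u+t\mathbf w)/\|\mathbf u+t\mathbf w\|$.

The move depends on the new vector $\mathbf w$ only through the section. An attack is *monotone* if $d(\mathbf u(i+1))\le d(\mathbf u(i))$ always holds.

As modeled in [1], `CGBA` is a monotone plane attack. So is `SurFree`, because $Q(i)=1$ gives a uniformly random plane. Charging it for this unused label at most doubles its cost.

Let $\theta(i)$ be the angle between $\mathbf u(i)$ and $\mathbf u^*$, with $\theta(0)>0$, and let $N(i)=\sum_{l<i}(Q(l)+k)$. The *cost* of a run is

$$T:=\limsup_{i\to\infty}\frac{N(i)}{\log(1/\theta(i))}\tag{1}$$

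if $\theta(i)\to0$. We set $T=\infty$ if the run does not converge or if a ray misses the boundary. Since $d(\mathbf u(i))-d^\star$ is of order $\theta(i)^2$, $T$ counts the queries needed to divide the excess distortion by $e^2$.

### C. Estimation of the gradient

**Proposition 1.** *Given the past, $\mathbf w=a\mathbf v^*+\mathbf Z$, where $\mathbf Z$ is standard Gaussian on $\{\mathbf u,\mathbf v^*\}^\perp$ and independent of $a$, and $a^2$ is at most a $\chi^2_{Q(i)}$ variable. With tangential probes, the law of $a$ depends only on $Q(i)$, and*

$$\hat{\mathbf g}:=\frac{(\mathbf g^\top\mathbf w)\,\mathbf w}{\mathbb E a^2}\quad\text{satisfies}\quad\mathbb E\hat{\mathbf g}=\mathbf g,\qquad\operatorname{Cov}\hat{\mathbf g}\preceq\frac{2\pi}{Q(i)}\|\mathbf g\|^2I.\tag{2}$$

The number $\mathbf g^\top\mathbf w$ is the logarithmic slope of the section at $t=0$. Hence $\mathbf u(i+1)\propto\mathbf u-\eta\hat{\mathbf g}$ is a legal move, called a *step of size* $\eta$. An attack is *preset* if it uses tangential probes and such steps, with a periodic sequence $(\eta(i),Q(i))$ fixed in advance.

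## IV. Comparison of Plane Attacks

The results involve a reference cost and two exponents:

$$T_0:=\Big(1+\frac kQ\Big)D\kappa,\qquad\Lambda:=\min\Big\{\log\kappa,\sqrt{\frac{Q\log^3\kappa}{D}}\Big\},\qquad\Lambda':=\sqrt{\frac{Q\log^2\kappa}{D}}.$$

The factor $1+k/Q$ is the amortization found in [1].

### A. About `SurFree`, `CGBA` and their variants

**Proposition 2.** *There is a quadric boundary in $\mathcal B$ on which every plane attack, from almost every start, has almost surely*

$$T\ge c\,T_0\,e^{-C\Lambda}.$$

The step rule may be designed for this very boundary. Taking $Q=1$ shows that no choice of points in random planes brings `SurFree` below $ckD\kappa$. More generally, the cost is at least $cT_0$ as long as $Q\le D/\log^3\kappa$.

Larger budgets are of no further use to an attacker who insists on improving at each iteration:

**Proposition 3.** *On the same boundary, every monotone plane attack, from almost every start, has almost surely $T\ge cT_0$.*

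This covers `CGBA` under every allocation schedule with $Q(i)\le D$.

### B. About long steps

Once the distortion may rise temporarily, the bound of Proposition 2 is attained up to the values of its constants.

**Proposition 4.** *For every $\varepsilon>0$, there is a plane attack depending only on $(D,Q,\lambda_\pm,\varepsilon)$ with the following property. On every boundary in $\mathcal B$ and from every start close enough to $\mathbf u^*$, with probability at least $1-\varepsilon$,*

$$T\le C\,T_0\,e^{-c\Lambda}.$$

This attack uses the constant schedule $Q(i)=Q$, whereas Proposition 2 allows any schedule bounded by $Q$.

Here is the intuition for the third power. The spectrum of $H$ spans about $\log\kappa$ octaves, so a typical octave receives at most a fraction of order $1/\log\kappa$ of the estimation noise. A long step tuned to that octave can then speed up the attack by a factor of about $1+\sqrt{Q\log\kappa/D}$. These factors multiply over the octaves.

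The attacker has to find out which octaves are crowded. Without this adaptation, one logarithm is lost:

**Proposition 5.** *For every preset attack, there is a quadric boundary in $\mathcal B$ on which $T\ge cT_0e^{-C\Lambda'}$ almost surely, from almost every start. Conversely, one preset attack has $T\le CT_0e^{-c\Lambda'}$ on every boundary in $\mathcal B$, with probability tending to one as the start tends to $\mathbf u^*$.*

For a family of attacks, let $T^\star$ be the infimum of the costs that a single member guarantees with probability at least $1/2$, on every boundary in $\mathcal B$ and from all close enough starts. The *gain* of the family is $T_0/T^\star$. Propositions 2 to 5 immediately give the counterpart of the break-even budget of [1].

**Proposition 6.** *Let $\kappa\to\infty$ with $D\ge\kappa^2$ and $Q\le D$. The gain of plane attacks tends to infinity if and only if $Q\log^3\kappa/D\to\infty$. The gain of preset attacks tends to infinity if and only if $Q\log^2\kappa/D\to\infty$. The gain of monotone attacks stays bounded.*

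## V. Scope of the Results

As in [1], a search is exact and has a fixed price. The cost (1) is asymptotic and concerns convergent runs, so it says nothing about the first iterations. The constants in the exponents are not matched, and the neighborhoods in the upper bounds are not quantified. The constructions establish orders of growth and are not proposed as practical attacks.

The lower bounds require fresh isotropic probes. They cover neither momentum nor the orthogonalization against earlier directions used in the original code of `SurFree`.

## VI. Conclusions

On a hyperplane, a few estimation queries amortize the search and further ones bring little. On curved boundaries, for plane attacks and in the worst case, this conclusion holds locally up to $Q\asymp D/\log^3\kappa$, whatever the step rule and the schedule. Beyond that budget, gradient estimation brings a second, unbounded gain. It requires temporary increases of the distortion, and it starts earlier for an attacker who adapts the steps to the boundary.

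## Proof of Proposition 1

Write $n=Q(i)$. The labels depend only on the components of the probes in $\operatorname{span}(\mathbf u,\mathbf v^*)$. The other components are independent of these and symmetric, which gives the law of $\mathbf Z$. By Cauchy–Schwarz, $a^2\le\sum_q(\mathbf v^{*\top}\mathbf z_q)^2$.

With tangential probes, $a=n^{-1/2}\sum_q|\mathbf v^{*\top}\mathbf z_q|$, so $\bar a:=\mathbb Ea^2\ge2n/\pi$. As $a$ is 1-Lipschitz, the Gaussian Poincaré inequality gives $\operatorname{Var}(a^2)\le4\bar a$. Finally,

$$\hat{\mathbf g}=(a^2/\bar a)\,\mathbf g-(a\|\mathbf g\|/\bar a)\,\mathbf Z.$$

The two terms are uncorrelated and lie in orthogonal subspaces. Their covariances are at most $4\|\mathbf g\|^2I/\bar a$ and $\|\mathbf g\|^2I/\bar a$. ∎

## Proof of Propositions 2 and 3

We use the martingale law of large numbers: if adapted variables $X_l$ have bounded second moments, then $\sum_{l<i}(X_l-\mathbb E[X_l\mid\text{past}])=o(i)$ almost surely.

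### A. Evolution of one eigenspace

Let $H$ be symmetric with $H\mathbf u^*=0$, and consider the adversarial region $\{\|\mathbf x\|^2-\mathbf x^\top H\mathbf x>1\}$. With $r=\mathbf u^\top H\mathbf u$,

$$F=-\tfrac12\log(1-r),\qquad\mathbf g=\frac{H\mathbf u-r\mathbf u}{1-r},$$

so the Hessian at $\mathbf u^*$ is indeed $H$.

Suppose that the eigenvalues on $\mathbf u^{*\perp}$ are $\lambda_j=2^{-j}\lambda_0$ for $0\le j\le J$, with $J\ge1$ and eigenspaces $E_j$. Let $b_j(i)$ be the norm of the projection of $\mathbf u(i)$ onto $E_j$. Put $s=ta/\|\mathbf g\|$, $M(i)=\sum_{l<i}Q(l)$, and

$$\psi(z,\nu):=\min_{1/2\le\vartheta\le2}\log\big((1-\vartheta z)^2+\nu\vartheta^2z^2\big).$$

**Lemma 1.** *Assume that $\dim E_0,\dim E_1\ge D/4$ and that all $b_j(0)>0$. Fix $j$ and $m$ with $\sqrt D\le m\le(\dim E_j-1)/2$. For every plane attack, almost surely on the event $\theta(i)\to0$,*

$$\log b_j^2(i)\ge\sum_{l<i}\psi\Big(s(l)\lambda_j,\frac m{2a(l)^2}\Big)-\frac{CM(i)}{Dm}-o(i).\tag{3}$$

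*Proof.* Condition on the past and on the private randomness. Let $\mathbf e_l$ be the unit vector along the projection of $\mathbf u$ onto $E_l$. Let $L$ be spanned by $\mathbf u^*$ and the $\mathbf e_l$. It contains $\mathbf u$ and $\mathbf v^*$.

Let $\boldsymbol\zeta$ be the projection of $\mathbf Z$ onto $L$, and $\zeta=\mathbf e_j^\top\boldsymbol\zeta$. Let $R_l$ be the squared norm of the projection of $\mathbf Z$ onto $E_l\cap\mathbf e_l^\perp$. The variables $a,\boldsymbol\zeta,R_0,\dots,R_J$ are independent, and $R_l$ is $\chi^2$ with $n_l=\dim E_l-1$ degrees of freedom.

Set $x=t\sqrt m/b_j$, $p=\zeta/\sqrt m$ and $y=s(\lambda_j-r)/(1-r)$. Then

$$\frac{b_j^2(i+1)}{b_j^2(i)}=\frac X{1+t^2\|\mathbf w\|^2},\qquad X=(1-y+px)^2+\frac{x^2R_j}m.\tag{4}$$

In particular, the $b_j$ stay positive almost surely. Since $-yb_j$ is a coordinate of $ta\mathbf v^*$, we have $x^2\ge my^2/a^2$.

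*Step 1: the section reveals little about $\zeta$.* Let $\boldsymbol\omega=a\mathbf v^*+\boldsymbol\zeta$, and let $\mathcal G$ be the $\sigma$-field generated by $a$ and

$$Y_1=\|\mathbf w\|^2=\|\boldsymbol\omega\|^2+\sum_lR_l,\qquad Y_2=\mathbf w^\top H\mathbf w=\boldsymbol\omega^\top H\boldsymbol\omega+\sum_l\lambda_lR_l.$$

As $\mathbf u^\top H\mathbf w=-(1-r)a\|\mathbf g\|$, the section is $\mathcal G$-measurable. So are $t$, $x$ and $y$.

Let $\mathbf e$ be the projection of $\mathbf e_j$ onto $L\cap\{\mathbf u,\mathbf v^*\}^\perp$, and define $\alpha_0,\alpha_1$ by

$$\alpha_0+\alpha_1=2\mathbf e^\top\boldsymbol\omega,\qquad\alpha_0+\alpha_1/2=2\mathbf e^\top H\boldsymbol\omega/\lambda_0.$$

They are independent of the $R_l$, and their second moments are at most $CQ(i)$. Moving $\boldsymbol\zeta$ along $\mathbf e$ changes $(Y_1,Y_2)$ at the same rate as moving $(R_0,R_1)$ along $(\alpha_0,\alpha_1)$.

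Let $f(a,Y_1,Y_2)$ be smooth and compactly supported. Integrating by parts in $\boldsymbol\zeta$, then in $R_0$ and $R_1$, gives

$$\mathbb E[\zeta f]=\mathbb E[\alpha_0\partial_{R_0}f+\alpha_1\partial_{R_1}f]=\mathbb E[(\alpha_0h_0+\alpha_1h_1)f],\qquad h_l=\frac12-\frac{n_l-2}{2R_l}.$$

Hence $\mathbb E[\zeta\mid\mathcal G]=\mathbb E[\alpha_0h_0+\alpha_1h_1\mid\mathcal G]$. Since $\mathbb Eh_l^2=1/(2n_l-8)$,

$$\mathbb E\big[\mathbb E[p\mid\mathcal G]^2\big]\le\frac{CQ(i)}{Dm}.\tag{5}$$

*Step 2: a pointwise bound.* Let $\varrho=(1-y)^2+x^2$, $\beta=(1-y)x/\varrho$ and $\Psi=\log((1-y)^2+x^2/2)$. Then $|\beta|\le1/2$ and

$$\log\varrho-\Psi\ge\frac{x^2}{2\varrho}\ge\frac{\beta^2}2.$$

On the event $\Omega=\{R_j\ge m,\ |p|\le1/4\}$, we have $X\ge\varrho(1+2p\beta)$. The inequality $\log(1+z)\ge z-z^2$ for $|z|\le1/2$ then yields

$$\log X\ge\Psi+2p\beta+\beta^2/4.$$

Outside $\Omega$, we use $e^\Psi\le(2+(2p^2+1)m/R_j)X$. In both cases $\log X\ge\Psi+U$, where

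$$U=2p\beta+\beta^2/4-\mathbf 1_{\Omega^c}\big(2+|p|+(2p^2+1)m/R_j\big).$$

As $\beta$ is $\mathcal G$-measurable, $\mathbb E[2p\beta+\beta^2/4\mid\mathcal G]\ge-4\mathbb E[p\mid\mathcal G]^2$. The last bracket in $U$ has a bounded second moment, and $\mathbb P(\Omega^c)\le Ce^{-cm}$. By (5), Cauchy–Schwarz and $m\ge\sqrt D$,

$$\mathbb EU\ge-\frac{CQ(i)}{Dm},\qquad\mathbb EU^2\le C.$$

*Step 3: summation.* On a convergent run, $t\|\mathbf w\|\to0$, so the denominators in (4) contribute $o(i)$. Moreover $r\to0$, so eventually $\Psi\ge\psi(s\lambda_j,m/(2a^2))$. The law of large numbers applied to $U$ gives (3). ∎

### B. A potential that no step decreases quickly

The function $\psi$ has three elementary properties.

- (P1) $\psi(z,\nu)\ge\log\frac\nu{1+\nu}\ge-1/\nu$.
- (P2) $\psi(z,\nu)\ge0$ for $z\le0$, and $\psi(z,\nu)\ge-8z$ for $0\le z\le1/4$.
- (P3) If $\epsilon\le1/4$, $\nu\ge\epsilon^{-2}$ and $z\ge2\epsilon$, then $\psi(z,\nu)\ge1/3$. Indeed, $y=\vartheta z\ge\epsilon$ gives $\nu y^2-2y\ge\nu y^2/2\ge1/2$.

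**Lemma 2.** *Let $0<\epsilon\le1/200$ and $\delta=100\epsilon$. Define*

$$\pi_0=1,\qquad\pi_j=\delta(2-2\delta)^j\ \ (0<j<J),\qquad\pi_J=(2-2\delta)^J.$$

*If all $\nu_j\ge\epsilon^{-2}$, then for every real $z$,*

$$\sum_{j=0}^J\pi_j\,\psi(2^{-j}z,\nu_j)\ge-\frac{200}{\nu_0}.$$

*Moreover, $\Pi:=\sum_j\pi_j$ satisfies $2^Je^{-200\epsilon J}\le\Pi\le2^{J+1}$.*

*Proof.* The bounds on $\Pi$ follow from $1-\delta\ge e^{-2\delta}$ and $\pi_j\le2^j$. By telescoping,

$$\sum_{l\ge j}\pi_l2^{-l}=(1-\delta)^j\qquad(1\le j\le J).$$

For $z\le0$, all terms are nonnegative.

For $z\ge2\epsilon$, let $j\le J$ be the largest index with $2^{-j}z\ge2\epsilon$. By (P3), the indices up to $j$ contribute at least $\delta(2-2\delta)^j/3$. If $j<J$, then $z<4\epsilon2^j$. By (P2), the other indices contribute at least $-8z(1-\delta)^{j+1}\ge-32\epsilon(2-2\delta)^j$. The total is nonnegative.

For $0<z<2\epsilon$, let $y=\vartheta z\le4\epsilon$ attain the minimum in the term $j=0$. The other terms contribute at least $-8z\ge-16y$. The total is thus at least $\log(1-2y+\nu_0y^2)-16y$. If $\nu_0y^2\ge1$, this is at least $\log(2-8\epsilon)-64\epsilon>0$. Otherwise it is at least $\nu_0y^2/2-20y\ge-200/\nu_0$. ∎

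### C. End of the proof of Proposition 2

Take $\lambda_0=\lambda_+$ and $J=\lfloor\log_2\kappa\rfloor$. Give $E_2,\dots,E_J$ dimension $\lceil D/(4J)\rceil$, and share the remaining dimensions as evenly as possible between $E_0$ and $E_1$. Apply Lemma 1 with $m=D/10$ for $j=0$, and with $m=D/(10J)$ otherwise. The second arguments of $\psi$ are then $\nu_0=D/(20a^2)$ and $\nu_j=\nu_0/J$.

Let $A=4\max\{Q,D/J^3\}$ and $\epsilon^2=20JA/D$. First suppose $\epsilon\le1/200$. We use Lemma 2 when $a^2\le A$, and (P1) otherwise:

$$\sum_j\pi_j\psi(s\lambda_j,\nu_j)\ge-\frac{Ca^2}D\big(1+\Pi J\,\mathbf 1_{a^2>A}\big).\tag{6}$$

The $\chi^2$ tail gives $\mathbb E[a^2\mathbf 1_{a^2>A}]\le Q(i)e^{-cA}$. Since $A\ge\kappa^2/J^3$, we have $\Pi Je^{-cA}\le1$. So the right side of (6) has conditional mean at least $-CQ(i)/D$, and its second moments are bounded in $i$.

Sum (3) with the weights $\pi_j$, using $b_j\le\theta$ and $\Pi J\le D$. For large $i$,

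$$2\Pi\log(1/\theta(i))\le CM(i)/D.$$

As $N(i)\ge(1+k/Q)M(i)$, we get $T\ge c(1+k/Q)D\Pi$. Here $QJ\le D$, so $\epsilon J\le C(1+\Lambda)$ and $\Pi\ge c\kappa e^{-C\Lambda}$.

If $\epsilon>1/200$, then $QJ\ge cD$ because $\kappa$ is large, and so $\Lambda\ge c\log\kappa$. Inequality (3) for $j=0$ and (P1) give $T\ge c(1+k/Q)D$, which suffices. ∎

### D. End of the proof of Proposition 3

A monotone move does not increase $r$, which means

$$t^2\big(\mathbf w^\top H\mathbf w-r\|\mathbf w\|^2\big)\le2ta(1-r)\|\mathbf g\|.$$

Since $\mathbf w\perp\mathbf u$, we have $\mathbf w^\top H\mathbf w\ge\lambda_J\cos^2\theta\,\|\mathbf w\|^2$. Late in a convergent run, the bracket is therefore at least $\mathbf w^\top H\mathbf w/2\ge\lambda_0R_0/2$. It follows that

$$0\le s\lambda_J\le\frac{8a^2}{\kappa R_0}.$$

If $R_0\ge D/10$ and $a^2\le4D$, then (P2) gives $\psi(s\lambda_J,\nu_J)\ge-Ca^2/(D\kappa)$. Otherwise we use (P1), whose contribution to the mean is at least $-CQ(i)e^{-cD}$. Inequality (3) for $j=J$ then gives $\log(1/\theta(i))\le CM(i)/(D\kappa)$ for large $i$. ∎

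## Proof of Propositions 4 and 5

### A. Second moments along a sequence of steps

For the upper bounds, we divide $F$ by $\lambda_+$, so that the spectrum of $H$ lies in $[1/\kappa,1]$. Let $\rho$ be its empirical distribution and $\sigma^2=2\pi D/Q$. Every iteration uses $Q$ tangential probes.

For $f\ge0$ on $[0,1]$, define

$$\mathcal T_\eta f(\lambda)=(1-\eta\lambda)^2f(\lambda)+\sigma^2\eta^2\lambda^2\int f\,d\rho.$$

Part C shows that this operator controls second moments near $\mathbf u^*$.

A *word* is a finite sequence $W=(\eta_1,\dots,\eta_n)$, and $\mathcal T_W=\mathcal T_{\eta_1}\cdots\mathcal T_{\eta_n}$. With $p_W(\lambda)=\prod_l(1-\eta_l\lambda)^2$, we have

$$\mathcal T_Wf(\lambda)=p_W(\lambda)f(\lambda)+\lambda^2\int K_W(\lambda,\mu)f(\mu)\,d\rho(\mu).$$

Here a single step has kernel $K=\sigma^2\eta^2$, and

$$K_{UV}(\lambda,\mu)=p_U(\lambda)K_V(\lambda,\mu)+K_U(\lambda,\mu)p_V(\mu)+\int K_U(\lambda,\nu)K_V(\nu,\mu)\nu^2d\rho(\nu).$$

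The kernel of a concatenation is thus a sum over nonempty sets of *marked* factors. Marked factors contribute $K$ and the others contribute $p$. Consecutive marks are joined by an integral against $\nu^2d\rho(\nu)$.

An *envelope* is a function $\bar\rho:(0,\infty)\to(0,1]$ such that

$$\bar\rho(S)\ge\int\min\Big\{S\lambda,\frac1{S\lambda}\Big\}^{1/8}d\rho(\lambda),\qquad\frac{\bar\rho(S')}{\bar\rho(S)}\le\max\Big\{\frac S{S'},\frac{S'}S\Big\}^{1/8}.\tag{7}$$

Fix $\alpha=2^{-24}$ and $c_0=\alpha^3$. For a small absolute constant $\gamma>0$, put

$$\Delta(S)=\frac{c_0}{\bar\rho(S)},\qquad\epsilon(S)=\min\Big\{\frac13,\frac{\sqrt{\Delta(S)}}\sigma\Big\},\qquad\Gamma(S)=\gamma\int_1^S\epsilon(s)\frac{ds}s.$$

**Lemma 3.** *There is a word $W$, depending only on $(\bar\rho,\sigma,\kappa)$, of length at most $C\sigma^2\kappa e^{-\Gamma(\kappa)}$, such that $\mathcal T_W1\le1/5$ on $[1/\kappa,1]$.*

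### B. Proof of Lemma 3

Let $\varphi_S(\lambda)=(1+S\lambda)^{-5/2}$. Then $\varphi_S\varphi_{S'}\le\varphi_{S+S'}$, and $\varphi_S\le(S'/S)^{5/2}\varphi_{S'}$ for $S'\ge S$.

Call a word an *$(S,\delta)$-block* if, for all $\lambda,\mu\in[0,1]$,

$$p(\lambda)\le\varphi_S(\lambda),\qquad K(\lambda,\mu)\le\delta S^2\varphi_S(\lambda)\varphi_S(\mu).$$

It is *admissible* if $\delta\le\Delta(S)$. In that case (7) gives

$$\delta S^2\int\nu^2\varphi_S(\nu)\,d\rho(\nu)\le c_0.\tag{8}$$

We need four operations.

**(a) Short steps.** *For $\tau,\beta>0$, some word of length $n=\lceil4\sigma^2\tau+8\sigma^2\tau^2/\beta\rceil$ has $p\le\varphi_\tau$ and $K\le\beta$.*

Take $n$ steps of size $\eta=2\tau/n$, so that $p\le e^{-4\tau\lambda}$. The first mark has $n$ possible positions. Summing over the position of each further mark multiplies the bound by at most

$$\sigma^2\eta^2\sum_{l\ge0}\int\nu^2(1-\eta\nu)^{2l}d\rho\le\sigma^2\eta\le\tfrac12.$$

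Hence $K\le2n\sigma^2\eta^2\le\beta$.

**(b) Repetition.** *If $V$ is an $(s,\delta)$-block with $\delta\bar\rho(s)\le1/2$, then $V^n$ has $p\le\varphi_{ns}$ and $K\le2n\delta s^2$.*

The argument is the same. Since $1-\varphi_s(\nu)\ge s\nu/(1+s\nu)$, each further mark costs a factor of at most

$$\delta s^2\int\frac{\nu^2\varphi_s^2}{1-\varphi_s}d\rho\le\delta\int\frac{s\nu}{(1+s\nu)^4}d\rho\le\delta\bar\rho(s).$$

**(c) Long step.** *Let $U$ be an admissible $(S,\delta)$-block, $0\le\xi\le1/3$ and $\sigma^2\xi^2\le\delta$. Then $U,(\xi S),U$ is an $(S',100\delta)$-block with $S'=(2+\xi/2)S$.*

Let $x=S\lambda$ and $h=(1+(2+\xi/2)x)/(1+x)^2$. The bound on $p$ follows from $(1-\xi x)^2h^{5/2}\le1$. For $\xi x\le1$, this holds because $h\le e^{\xi x/2}$. For $\xi x>1$, it holds because $h\le3/x<1$ and $9\xi^2\le1$.

The middle step has $K\le\delta S^2$ and $p\,\varphi_S\le1$. By (8), each of the seven sets of marks contributes at most $\delta S^2\varphi_S(\lambda)\varphi_S(\mu)$. Finally, $7(S'/S)^3\le100$.

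**(d) Padding.** *Let $U$ be an admissible $(\alpha S,\alpha^{2/3}\delta)$-block. Let $X$ have $p\le\varphi_{(1-2\alpha)S}$ and $K\le\alpha^5\delta S^2/8$. Then $UXU$ is an $(S,\delta)$-block.*

The bound on $p$ is clear. We count contributions to $K$ in units of $\delta S^2\varphi_S(\lambda)\varphi_S(\mu)$.

- If only the first $U$ is marked, the factors in $\mu$ multiply to at most $\varphi_S(\mu)$. This term is at most $\alpha^{2/3+2-5/2}=1/16$. The same holds for the second $U$.
- If both copies of $U$ are marked and $X$ is not, (8) bounds the term by $c_0\alpha^{2/3+2-5}\le1/16$.
- Each of the four terms in which $X$ is marked is at most $1/8$, again by (8).

The total is below one.

**Construction.** We build an $(S,\Delta(S))$-block $B(S)$ for each $S\ge1$. Let $n_0$ be a large absolute integer. For $S\le4n_0$, use (a) with $\tau=S$ and $\beta=\Delta(S)S^2(1+S)^{-5}$. The length is at most $C\sigma^2$, because $\Delta\ge c_0$.

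For $S>4n_0$ and integers $r\ge0$, put

$$S_r=\alpha^rS,\qquad\delta_r=\alpha^{2r/3}\Delta(S),\qquad n_r=n_0\alpha^{-r},\qquad\xi=\frac{\epsilon(S)}{4n_0}.$$

By (7), $\delta_r\le\Delta(S_r)$. Let $R$ be the first index with $S_R\le1$. Define

$$s_0=\frac{(1-2\alpha)S}{(2+\xi/2)n_0},\qquad s_r=\frac{(1-2\alpha)S_r}{n_r}\quad(r\ge1).$$

Then $2\le S/s_r\le4n_0\alpha^{-2r}$. In particular $s_0\ge1$, and $\xi\le\epsilon(s_0)$ by (7).

For $r<R$, we need a word $X_r$ with $p\le\varphi_{(1-2\alpha)S_r}$ and $K\le\alpha^5\delta_rS_r^2/8$.

- $X_0$ consists of $n_0$ copies of $B(s_0),(\xi s_0),B(s_0)$.
- If $r\ge1$ and $s_r\ge1$, then $X_r$ consists of $n_r$ copies of $B(s_r)$.
- If $s_r<1$, then $X_r$ is given by (a).

In the first two cases, (b) applies because $c_0$ is small. Together with (c) and (7), it gives the bound on $p$ and

$$K\le\frac{200\,\Delta(s_r)S_r^2}{n_r}\le\frac{200(4n_0)^{1/8}}{n_0}\,\alpha^{3r/4}\Delta(S)S_r^2.$$

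This is small enough when $n_0$ is large.

Let $U_R$ be the $(S_R,\delta_R)$-block given by (a) with $\beta=\delta_RS_R^2/32$. By (d), $U_r:=U_{r+1}X_rU_{r+1}$ is an $(S_r,\delta_r)$-block for each $r<R$. We set $B(S)=U_0$.

**Length.** Write the length of $B(S)$ as $\sigma^2S\,\ell(S)$. The word $X_r$ occurs $2^r$ times, and $U_R$ occurs $2^R$ times.

Each word given by (a) at depth $r$ has length at most $C\sigma^2(S_r+S^{2/3})$. Such words occur only when $\alpha^{2r}\le4n_0/S$. Since $2^r=\alpha^{-r/24}$ and $2^R\le CS^{1/24}$, their total length is at most $C\sigma^2S^{3/4}$.

The weights $\omega_r=(1-2\alpha)(2\alpha)^r$ sum to one, and we obtain

$$\ell(S)\le\frac{\omega_0\,\ell(s_0)}{1+\xi/4}+\sum_{r\ge1,\ s_r\ge1}\omega_r\,\ell(s_r)+CS^{-1/4}.\tag{9}$$

For $1\le s\le S$, the difference $\Gamma(S)-\Gamma(s)$ is at most $\gamma\log(S/s)$. By (7), it is also at most $16\gamma\epsilon(S)(S/s)^{1/16}$. With $\gamma\le1/16$ and $e^x\le1+xe^x$, this gives

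$$e^{\Gamma(S)-\Gamma(s)}\le1+16\gamma\,\epsilon(S)(S/s)^{1/8}.$$

Moreover $\sum_r\omega_r(S/s_r)^{1/8}\le C$.

Multiply (9) by $e^{\Gamma(S)}$ and put $f=\ell e^\Gamma$. The coefficients of the $f(s_r)$ sum to at most $1-c\epsilon(S)+C\gamma\epsilon(S)$, which is at most one for small $\gamma$. Thus

$$f(S)\le\sup_{1\le s\le S/2}f(s)+CS^{-1/8}.$$

By induction over dyadic ranges of $S$, $f$ is bounded by an absolute constant.

**Contraction.** Take $W=B(\kappa)$. As $\rho$ is supported on $[1/\kappa,1]$, (7) gives $\int\varphi_\kappa\,d\rho\le\bar\rho(\kappa)$. For $\lambda\ge1/\kappa$,

$$\mathcal T_W1(\lambda)\le2^{-5/2}+c_0(\kappa\lambda)^2\varphi_\kappa(\lambda)\le1/5.\qquad∎$$

### C. Back to the curved boundary

Let $\mathbf y$ be the projection of $\mathbf u$ onto $\mathbf u^{*\perp}$. Then $\|\mathbf y\|=\sin\theta$ and $\mathbf g=H\mathbf y+o(\|\mathbf y\|)$. The normalization after a step only shrinks $\mathbf y$. By (2), for every $f\ge0$, the next projection $\mathbf y'$ satisfies

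$$\mathbb E[\mathbf y'^\top f(H)\mathbf y']\le\mathbf y^\top(\mathcal T_\eta f)(H)\,\mathbf y+o(\|\mathbf y\|^2)\|f\|_\infty.$$

Let $W$ have length $n$, with $\mathcal T_W1<1/4$ on $[1/\kappa,1]$, and repeat it periodically. We apply the last inequality backward through each period. For a small enough cap $\mathcal N=\{\theta<\theta_0\}$, with $\theta_0\le\pi/4$,

$$\mathbb E\big[\sin^2\theta(i);\ \mathbf u(0),\dots,\mathbf u(i-1)\in\mathcal N\big]\le C_W\,4^{-i/n}\sin^2\theta(0).\tag{10}$$

The constant $C_W$ depends only on $W$ and $\sigma$. We also take $\mathcal N$ small enough that $\|\mathbf g\|/\sin\theta\in[1/(2\kappa),2]$ on it.

### D. End of the proof of Proposition 5

*Upper bound.* The constant $\bar\rho\equiv1$ is an envelope for every spectrum, and it gives $\Gamma(\kappa)\ge c\Lambda'$. Repeat the word of Lemma 3.

A step turns $\mathbf u$ by less than $\pi/2$, so the first iterate outside $\mathcal N$ would have $\sin\theta\ge\sin\theta_0$. By (10), Markov's inequality and a union bound,

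$$\sin\theta(i)<(2/3)^{i/n}\sin\theta_0\quad\text{for all }i,$$

with probability tending to one as $\theta(0)\to0$. On this event, $T\le n(Q+k)/\log(3/2)\le CT_0e^{-c\Lambda'}$.

*Lower bound.* We return to the original scale of $F$. Let $J=\lfloor\log_2\kappa\rfloor$ and $\lambda_j=2^{-j}\lambda_+$. Each $\lambda_j$ with $j\le J$ is an eigenvalue of a quadric in $\mathcal B$ having exactly two eigenvalues, in ratio 2, both of multiplicity at least $D/4$. Lemma 1 applies to it with $m=D/10$.

For a preset attack, $s(i)=\eta(i)a(i)^2/\mathbb Ea(i)^2$. The pairs $(s(i),a(i))$ are independent, with periodic laws that do not depend on the boundary. Let $L_j$ be the sum of $\mathbb E\psi(s\lambda_j,D/(20a^2))$ over one period, divided by the sum of the $Q(i)$ over that period. By (3) and the law of large numbers, convergent runs on the $j$-th quadric satisfy

$$2\log\theta(i)\ge\big(L_j-C/D^2-o(1)\big)M(i).$$

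Take $A=4\max\{Q,D/J^2\}$ and $\epsilon^2=20A/D$. If $\epsilon\le1/200$, the argument for (6) gives $\sum_j\pi_jL_j\ge-C/D$. Some $j$ therefore has $L_j\ge-C/(D\Pi)$. Since $c\kappa e^{-C\Lambda'}\le\Pi\le D$, the bound follows.

If $\epsilon>1/200$, then $\Lambda'\ge c\log\kappa$, and the bound $L_0\ge-C/D$ from (P1) suffices. ∎

### E. End of the proof of Proposition 4

*A word for each spectrum.* Take for $\bar\rho$ the integral in (7) itself. It is an envelope, and $\int_0^\infty\bar\rho(S)\,dS/S=16$. Hence $\bar\rho\le32/\log\kappa$ on at least half of $[1,\kappa]$ for the measure $dS/S$. This gives $\Gamma(\kappa)\ge c\Lambda$.

After appending steps of size zero, all words of Lemma 3 have a common length $n\le C\sigma^2\kappa e^{-c\Lambda}$. The set $[1/\kappa,1]^{D-1}$ of spectra is compact, and the condition $\max_{[1/\kappa,1]}\mathcal T_W1<1/4$ is open. So there is a finite list $W_1,\dots,W_m$ containing a suitable word for every boundary.

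*The attack.* Let $L\ge2$. The first iteration makes no move and records $G=\|\hat{\mathbf g}\|$, which the section determines. Phase $l=1,\dots,m$ repeats $W_l$. If, at iteration $i\ge0$ of this phase,

$$\|\hat{\mathbf g}\|>L^lG\,(2/3)^{i/n},$$

the attacker makes no move and starts the next phase. If the list is exhausted, the attacker stops moving.

*Analysis.* The constants $C_1,C_2,\dots$ depend only on $(D,Q,\kappa,\varepsilon)$, and not on $L$.

The ratios $\|\hat{\mathbf g}\|/\|\mathbf g\|$ are independent, identically distributed and positive. Hence $G/\theta(0)\in[1/C_1,C_1]$ with probability at least $1-\varepsilon/2$. Assume this event.

Phase $l$ turns $\mathbf u$ by a total angle of at most $C_2L^lG$. So the whole run stays in the caps $\mathcal N$ of Part C if $\theta(0)$ is small enough, and phase $l$ starts with $\theta\le C_3L^{l-1}G$.

Suppose that the first suitable word $W_l$ is reached. We have $\mathbb E\|\hat{\mathbf g}\|^2\le(1+\sigma^2)\|\mathbf g\|^2$. By (10) and Markov's inequality, this word is abandoned with probability at most

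$$C_4L^{-2}\sum_{i\ge0}(9/16)^{i/n}.$$

We fix $L$ so that this is at most $\varepsilon/2$.

With probability at least $1-\varepsilon$, some phase therefore lasts forever. Its moves are $O((2/3)^{i/n})$, so $\mathbf u(i)$ converges at this rate to a point $\mathbf u_\infty\in\mathcal N$. Moreover $\hat{\mathbf g}\to0$, while almost surely $\|\hat{\mathbf g}\|/\|\mathbf g\|$ exceeds a fixed positive number infinitely often. Thus $\mathbf g(\mathbf u_\infty)=0$, and $\mathbf u_\infty=\mathbf u^*$. Finally,

$$T\le\frac{n(Q+k)}{\log(3/2)}\le C\,T_0\,e^{-c\Lambda}.\qquad∎$$
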